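# Symmetric Bandits Corrupted by Nature: Lower Bounds Below the Gap Threshold and the Value of a Bad Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $k$-armed bandits whose rewards are symmetric with variance at most $\sigma^2$, and whose observations are replaced by arbitrary outliers with probability $\varepsilon$. Basu, Maillard and Mathieu (2022) obtain logarithmic regret when the gaps exceed a threshold of order $\sigma\varepsilon$. We determine what is possible below this threshold. If the outlier laws of the arms are within total variation distance $\gamma$ of each other, the minimax regret over $n\ge k$ rounds, for $\varepsilon\le1/2$ and gaps at most $\sigma$, has order
$$\sigma\left(\sqrt{kn}+(\varepsilon n)^{2/3}+\varepsilon\gamma^{2/3}n\right),$$
up to a factor $\sqrt{\log k}$ in the first term. The middle term is unavoidable even when all arms share one outlier law, and it does not grow with $k$. One algorithm attains the bound without knowing $\gamma$. We then prove that, with a shared outlier law, *adding a very bad arm lowers the minimax regret* from order $n^{2/3}$ to order $n^{4/7}$. The results extend to every $\varepsilon<1$ and every moment order $q\ge2$.

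## 1 Introduction

In a stochastic bandit, a learner repeatedly chooses among $k$ arms and tries to earn as much as the best one. In the model of *bandits corrupted by Nature* (Basu et al., 2022), arm $i$ pays according to an inlier law $P_i$, but the learner observes a draw from $(1-\varepsilon)P_i+\varepsilon H_i$. The outlier law $H_i$ is unrestricted.

The guarantees of Basu et al. are strongest for symmetric inliers. Their algorithm HuberUCB then pulls an arm of gap $\Delta\le\sigma$ about $(\sigma^2/\Delta^2)\log n$ times, provided $\varepsilon$ is small and $\Delta$ exceeds a multiple of $\sigma\varepsilon$. This paper asks how far that guarantee can be pushed.

**A Motivating Example: One Observer, Several Treatments.** The application in Basu et al. is a beekeeper who compares treatments by counting mites, and who sometimes records a wrong number. The same person does all the counting, so the wrong numbers may have similar laws under different treatments. The usual argument for a threshold $\sigma\varepsilon$ needs the opposite behaviour: outliers that lower the good arm and raise the bad one.

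**Similar Outlier Laws.** We therefore keep the model and track one more parameter, $\gamma=\max_{i,j}\mathrm{TV}(H_i,H_j)$. Taking $\gamma=1$ imposes no restriction. At $\gamma=0$ the outliers cancel in the difference of two observed laws, so one might expect the uncorrupted regret $\sqrt{kn}$. This expectation is false.

**Our Contributions.** We answer three questions.

> 1. How small can the gaps be, and what does it cost to resolve them?
> 2. Is this cost paid for every arm?
> 3. Can an arm that is known to be bad still be worth pulling?

We summarize the answers for finite variance and $\varepsilon\le1/2$.

*1. Hardness below the threshold.* No policy can resolve all gaps of order $\sigma\varepsilon\gamma^{2/3}$. Even at $\gamma=0$, a gap $\Delta$ can cost regret $(\varepsilon^2\sigma^3/\Delta^2)\log n$, and the minimax regret is at least of order $\sigma(\varepsilon n)^{2/3}$ (Theorem 1). This cost disappears if the shared outlier law is revealed.

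*2. A matching algorithm.* AnchorElim attains these bounds (Theorem 4). It represents each arm by a point in the plane and makes the expensive comparisons among at most three arms per phase. The cost of corruption is thus paid once, however many arms there are.

*3. The value of a bad arm.* If $\gamma=0$ and the worst arm has a gap between $100\sigma$ and $200\sigma$, the minimax regret has order $n^{4/7}$ (Theorems 2 and 5). A policy that pulls such arms only polylogarithmically often remains at $n^{2/3}$, up to logarithms.

Proofs are in the Appendix.

## 2 Related Work

Table 1 places the results among the closest earlier ones.

| Work | Inliers | Outlier laws | Regret |
|---|---|---|---|
| Basu et al. (2022) | symmetric | unrestricted | logarithmic for gaps $\gtrsim\varepsilon$ |
| Agrawal et al. (2024) | Gaussian | unrestricted | asymptotically optimal above a gap threshold |
| Wu et al. (2023) | finite variance | unrestricted | $\sqrt{kn}+\sqrt\varepsilon\,n$ |
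| Theorems 1, 4 | symmetric | within $\gamma$ | $\sqrt{kn}+(\varepsilon n)^{2/3}+\varepsilon\gamma^{2/3}n$ |
| Theorems 2, 5 | symmetric, with a bad arm | shared | $\sqrt{kn}+n^{4/7}$ for fixed $\varepsilon>0$ |
| Remark 2 | symmetric | shared and known | $\sqrt{kn}$ |

*Table 1: Results for variance at most $1$ and small $\varepsilon$. Minimax rates omit logarithmic factors.*

*Corrupted and heavy-tailed bandits.* Without corruption, finite variance suffices for sub-Gaussian regret rates (Bubeck et al., 2013). Under unbounded corruption, Altschuler et al. (2019) study best-arm identification, Wu et al. (2023) study minimax regret under moment conditions, and Agrawal et al. (2024) find the optimal asymptotic regret for Gaussian inliers. These works allow unrelated outlier laws. In that case symmetry is known to restore an estimation error of order $\sigma\varepsilon$ (see Peng et al., 2026), so we claim no novelty for the endpoint $\gamma=1$.

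*Mixtures and robust estimation.* Cancelling a shared mixture component is the identification argument of Imbens and Angrist (1994). Symmetry is used to identify mixtures by Bordes et al. (2006) and, through characteristic functions, by Butucea and Vandekerkhove (2014). We also borrow:

- the score function of Huber (1964);
- the construction of outlier laws from the positive and negative parts of a difference of measures (Chen et al., 2018);
- max–min aggregation of pairwise estimates (Juditsky and Nemirovski, 2020).

*Informative actions.* Optimism can fail when a suboptimal action carries information about other actions (Lattimore and Szepesvári, 2017). Unusual exponents, including $4/7$, occur in partial monitoring games constructed by Lattimore (2022). Here the effect arises with unrelated inlier laws, solely because the outliers are shared. Our algorithms use phased elimination (Auer and Ortner, 2010) and barycentric spanners (Awerbuch and Kleinberg, 2008).

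## 3 Symmetric bandits corrupted by Nature: Problem formulation

**Notations.** Fix $q\ge2$, $\sigma>0$ and $\varepsilon\in[0,1)$, and put $\alpha=1-\varepsilon$. Let $\mathcal S_q$ be the set of laws on $\mathbb R$ that are symmetric about their mean $\mu$ and satisfy $\mathbb E|X-\mu|^q\le\sigma^q$. We write $Pf=\int f\,dP$, and $F_P$ for the distribution function of $P$. Constants $c,C>0$ depend only on $q$ unless stated otherwise. Outside Theorems 1, 2, 4 and 5, we rescale so that $\sigma=1$.

**Problem Formulation.** An environment $\nu$ consists of $k\ge2$ inlier laws $P_i\in\mathcal S_q$, with means $\mu_i$, and arbitrary outlier laws $H_i$. Pulling arm $i$ returns an independent draw from
$$Q_i=\alpha P_i+\varepsilon H_i .$$
The learner knows $q,\sigma,\varepsilon$ and the horizon $n$. It knows neither $\gamma(\nu)=\max_{i,j}\mathrm{TV}(H_i,H_j)$ nor any bound on the means.

**Corrupted regret.** Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. Write $\Delta_{\max}$ for the largest gap and $\Delta_{\min}$ for the smallest positive one. If $T_i(n)$ is the number of pulls of arm $i$, the regret is
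$$R_n(\nu)=\sum_i\Delta_i\,\mathbb E_\nu T_i(n).$$
We use two classes of environments:
$$\mathfrak E(\gamma)=\{\nu:\gamma(\nu)\le\gamma,\ \Delta_{\max}\le\sigma\},\qquad
\mathfrak B=\{\nu:\gamma(\nu)=0,\ 100\sigma\le\Delta_{\max}\le200\sigma\}.$$
For $\gamma\in[0,1]$, set
$$b=\frac{\varepsilon\gamma}{\alpha},\qquad
\varphi=\varepsilon\Big(\frac\gamma\alpha\Big)^{\frac q{q+1}},\qquad
y_n=\Big(\frac{\varepsilon^{1+2/q}}{\alpha^2n}\Big)^{\frac q{2q+2}},$$
$$\Psi_n(k,\gamma)=\min\Big\{1,\ \sqrt{\frac k{\alpha^2n}}+y_n+\varphi\Big\}.$$
We will use the relations
$$\varphi^{1+1/q}=\varepsilon^{1/q}b,\qquad \min(1,\varphi)\le2\varepsilon. \tag{1}$$
The second follows by treating $\varepsilon\le1/2$ and $\varepsilon>1/2$ separately.

**Remark 1 (HuberUCB has a gap threshold even at $\gamma=0$).** Let $q=2$, $0<\varepsilon\le1/10$ and $0<\Delta<\varepsilon/6$. Let $P_1$ be uniform on $\{\Delta-1,\Delta+1\}$, let $P_2=\frac{24}{25}\delta_0+\frac1{50}(\delta_{-5}+\delta_5)$, and let $H_1=H_2=\delta_{100}$. With clipping level $4$, the Huber functionals of $Q_1$ and $Q_2$ are $\Delta+4\varepsilon/\alpha$ and $25\varepsilon/(6\alpha)$. The second is larger.

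HuberUCB pulls both arms infinitely often, so both estimates converge. Its bonus after $s$ pulls at time $t$ is the same function for both arms, and tends to its infimum as $s/\log t\to\infty$. Hence $T_1(n)/n\to0$ almost surely, and the regret is linear.

## 4 Lower bounds under symmetry and similar corruptions

**Definition 1 (Uniformly good policies).** A policy is *uniformly good* if $R_n(\nu)=o(n^x)$ for every $x>0$ and every $\nu\in\mathfrak E(0)$.

**Lemma 1 (Change of measure; Garivier et al., 2019).** *For environments $\nu,\nu'$ and any $[0,1]$-valued function $Z$ of the history,*
$$I(\nu,\nu'):=\sum_i\mathbb E_\nu[T_i(n)]\,\mathrm{KL}(Q_i,Q_i')\ \ge\ \mathrm{kl}(\mathbb E_\nu Z,\mathbb E_{\nu'}Z).$$
*The Bernoulli divergence satisfies $\mathrm{kl}(x,y)\ge2(x-y)^2$ and $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$.*

**A mirror pair of environments.** Removing the first point of an arithmetic progression leaves a symmetric set with a different centre. We use this to create a gap while changing very little mass.

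Fix $\Delta>0$ and an integer $M\ge2$. Put
$$a=M\Delta,\quad v=\frac1{2\sqrt q},\quad w=vM^{1/q},\quad U_x=\mathcal N(x,v^2),\quad W_x=\mathcal N(x,w^2),$$
and define
$$P_1=\frac1M\Big(W_a+\sum_{j=1}^{M-1}U_{2j\Delta}\Big),\qquad
P_2=\frac1M\sum_{j=0}^{M-1}U_{2j\Delta}.$$
These laws are symmetric about $a$ and $a-\Delta$ respectively. Let $P_1',P_2'$ be their images under $x\mapsto-x$. Arm 1 is better by $\Delta$ in the first pair and worse by $\Delta$ in the second. Yet
$$(P_1-P_2)-(P_1'-P_2')=\frac{W_a-W_{-a}}M. \tag{2}$$
The right side is a small shift of a wide component of small mass, which outliers can mask.

**Lemma 2 (Control of KL-divergence for the mirror pair).** *Suppose $0<a\le v\varepsilon/4$. The four laws belong to $\mathcal S_q$, and there are laws $H,H'$ with the following properties.*

1. *$\alpha P_1+\varepsilon H=\alpha P_1'+\varepsilon H'$.*
2. *$\mathrm{KL}(\alpha P_2+\varepsilon H,\ \alpha P_2'+\varepsilon H')\le20\alpha^2\Delta^2/(\varepsilon w^2)$.*
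3. *For every law $P_0$, $\mathrm{KL}(\alpha P_0+\varepsilon H,\ \alpha P_0+\varepsilon H')\le80\alpha^2a^2/(\varepsilon v^2)$.*
4. *If $\Delta/w\le b/2$, there are laws $H_2,H_2'$ with $\mathrm{TV}(H_2,H)\le\gamma$, $\mathrm{TV}(H_2',H')\le\gamma$ and $\alpha P_2+\varepsilon H_2=\alpha P_2'+\varepsilon H_2'$.*

**Consequences of Lemma 2.** Arm 1 carries no information about which environment is in force. Arm 2 carries less than the usual $\Delta^2$, by a factor $M^{2/q}$. A third arm may carry much more, up to order $a^2=M^2\Delta^2$, because it exposes the change from $H$ to $H'$.

**From KL bounds to regret lower bounds.** Parts 1, 2 and 4 give the first theorem.

**Theorem 1 (Lower bounds on regret).**

*(a) For every policy and all $n\ge1$, $k\ge2$, $\gamma\in[0,1]$,*
$$\sup_{\nu\in\mathfrak E(\gamma)}R_n(\nu)\ge c\,\sigma n\,\Psi_n(k,\gamma).$$

*(b) Let $0<\Delta\le\sigma/(4\sqrt q)$. There is $\nu\in\mathfrak E(0)$, with one optimal arm and $k-1$ arms of gap $\Delta$, on which every uniformly good policy satisfies*
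$$\liminf_{n\to\infty}\frac{R_n(\nu)}{\log n}\ge\frac c{\alpha^2}\left(\frac{k\sigma^2}\Delta+\sigma\Big(\frac{\sigma\varepsilon}\Delta\Big)^{1+2/q}\right).$$

Part 3 limits the help that a bad arm can provide.

**Theorem 2 (Lower bound with a bad arm).** *Let $0<\varepsilon<1$ and $n\ge k\ge3$. Suppose that on every $\nu\in\mathfrak B$ a policy pulls the arms of gap at least $100\sigma$ at most $T$ times in total, in expectation, where $1\le T\le n$. Then*
$$\sup_{\nu\in\mathfrak B}R_n(\nu)\ge c\,\sigma\left(\frac{n^{q+2}}T\right)^{\frac1{2q+2}}. \tag{3}$$
*Moreover, every policy satisfies*
$$\sup_{\nu\in\mathfrak B}R_n(\nu)\ge c\,\sigma\left(\sqrt{kn}+n^{\frac{q+2}{2q+3}}\right).$$
*Here $c$ depends on $q$ and $\varepsilon$.*

## 5 Robust bandit algorithm: Odd scores and upper bound on the regret

### 5.1 Estimating differences with odd scores

We apply the same score function to two arms, so that their outliers nearly cancel. Let $\widehat Q_i$ and $\widehat F_i$ be the empirical law and distribution function of $s$ observations of arm $i$. Define
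$$\widehat\Lambda_{ij}(f)=\frac{\widehat Q_if-\widehat Q_jf}\alpha,\qquad
\widehat D_{ij}=\frac{\widehat F_j-\widehat F_i}\alpha,\qquad D_{ij}=F_{P_j}-F_{P_i}.$$
The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality states that $\|\widehat F_i-F_{Q_i}\|_\infty\le\eta$ with probability at least $1-2e^{-2s\eta^2}$ (Massart, 1990). If this holds for both arms, then
$$\|\widehat D_{ij}-D_{ij}\|_\infty\le\frac{2\eta}\alpha+b,\qquad
\big|\widehat\Lambda_{ij}(f)-(P_if-P_jf)\big|\le\|f'\|_1\Big(\frac{2\eta}\alpha+b\Big). \tag{4}$$
The second bound follows by integration by parts. It holds simultaneously for all Lipschitz $f$ with integrable derivative.

Symmetry makes the bias of a score proportional to the error in its centre.

**Lemma 3 (Bias of an odd score).** *Let $f$ be Lipschitz and odd about $m$, meaning $f(m+x)=-f(m-x)$. Suppose $f'=\kappa$ on $(m-R,m+R)$. If $P\in\mathcal S_q$ has mean $\mu$ and $|\mu-m|\le R/2$, then*
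$$|Pf-\kappa(\mu-m)|\le\|f'-\kappa\|_\infty\,|\mu-m|\,(2/R)^q .$$

Large gaps can be read from the set $E_{ij}=\{x:\widehat D_{ij}(x)>2/3\}$.

**Lemma 4 (Coarse comparison).** *If $\|\widehat D_{ij}-D_{ij}\|_\infty\le1/8$, then $[\mu_j+4,\mu_i-4]\subseteq E_{ij}\subseteq[\mu_j,\mu_i)$. Intervals with reversed endpoints are empty.*

### 5.2 Concentration of the gap estimators

Let $\psi_L(x)=\max(-L,\min(x,L))$ be Huber's score, and put
$$N_0(\delta)=\frac1{\alpha^2\delta^2},\qquad N(\delta)=N_0(\delta)\Big(1+\varepsilon(\varepsilon/\delta)^{2/q}\Big).$$
Failure probabilities $p$ always lie in $(0,1/2]$.

**Lemma 5 (Comparison around a given centre).** *Let $0<\delta\le8$ and $0<h\le20$, and let $m$ be a given point within $h$ of both $\mu_i$ and $\mu_j$. Put $L=40+2(400h/\delta)^{1/q}$ and suppose $bL\le\delta/400$. With*
$$CN_0(\delta)\big(1+\varepsilon(h/\delta)^{2/q}\big)\log(1/p)$$
*pulls of each arm, $\widehat\Lambda_{ij}(\psi_L(\cdot-m))$ is within $\delta/50$ of $\mu_i-\mu_j$ with probability at least $1-p$.*

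For small $\varepsilon$, Huber's estimator supplies a centre with $h$ of order $\varepsilon+\delta$. For $\varepsilon\ge1/2$ no reliable centre need exist. We then use scores that are nearly odd about two candidate centres at once. Both methods work at every scale $\delta>0$ satisfying
$$C_0\varphi\le\delta\le8, \tag{5}$$
where $C_0$ is a sufficiently large constant.

**Theorem 3 (Estimating one gap).** *There is an estimator, not depending on $\gamma$, that uses at most $CN(\delta)\log(1/p)$ pulls of arms $i$ and $j$ and has the following property. If (5) holds and $|\mu_i-\mu_j|\le\delta$, it is within $\delta/50$ of $\mu_i-\mu_j$ with probability at least $1-p$.*

### 5.3 AnchorElim: Algorithm and regret bound

Applying Theorem 3 to every arm would cost $kN(\delta)$ pulls. To avoid this, put $t=1/100$ and summarize the observations $X_1,\dots,X_s$ of arm $i$ by
$$z_i=\frac1{\alpha ts}\sum_{r=1}^s(\cos tX_r,\ \sin tX_r)\in\mathbb R^2 .$$

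**Lemma 6 (The means are nearly affine in the plane).** *Assume (5), and let $A$ be a set of arms with gaps at most $\delta$. Suppose $s\ge CN_0(\delta)\log(k/p)$. There is an affine map $\mathcal A:\mathbb R^2\to\mathbb R$ such that, with probability at least $1-p/2$, $|\mathcal A(z_i)-\mu_i|\le\delta/50$ for all $i\in A$.*

The map is unknown, but three well-chosen arms determine it accurately enough.

**Algorithm 1 (AnchorElim).** For $\ell\ge1$, set $\delta_\ell=2^{4-\ell}$ and $p_\ell=\min\{1/2,N(\delta_\ell)/n\}$. Set $p_0=p_1$. Every step uses fresh observations, and play stops after $n$ pulls.

*Phase 0.* Pull each arm $\lceil C\alpha^{-2}\log(k/p_0)\rceil$ times. Let the active set $A$ consist of the arms $j$ for which all the sets $E_{ij}$ are empty. If there are none, take $A=\{1\}$.

*Phase $\ell=1,2,\dots$*

1. Pull each $i\in A$ exactly $\lceil CN_0(\delta_\ell)\log(k/p_\ell)\rceil$ times and compute $z_i$.
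2. Choose *anchors* $B\subseteq A$, with $|B|\le3$, whose points form a simplex of maximal volume in the affine hull of $\{z_i:i\in A\}$. Write $z_i=\sum_{j\in B}\lambda_{ij}z_j$ with $\sum_j\lambda_{ij}=1$.
3. Fix $j_0\in B$ and set $\widehat\theta_{j_0}=0$. For each other anchor $j$, compute an estimate $\widehat\theta_j$ of $\mu_j-\mu_{j_0}$ by Theorem 3 with parameters $(\delta_\ell,p_\ell/4)$.
4. Put $\widetilde\theta_i=\sum_{j\in B}\lambda_{ij}\widehat\theta_j$. Keep the arms with $\widetilde\theta_i\ge\max_{i'\in A}\widetilde\theta_{i'}-\delta_\ell/4$.

**Theorem 4 (Regret of AnchorElim).**

*(a) Simultaneously for all $\gamma\in[0,1]$,*
$$\sup_{\nu\in\mathfrak E(\gamma)}R_n(\nu)\le C\sigma n\,\Psi_n(k\log k,\gamma).$$

*(b) Let $\nu$ be any environment, and compute $\varphi$ with $\gamma=\gamma(\nu)$. If $C_0\sigma\varphi\le\min(\Delta_{\min},\sigma)$, then*
$$R_n(\nu)\le\frac{C\log(kn)}{\alpha^2}\left(\sum_{i:\Delta_i>0}\Big(\Delta_i+\frac{\sigma^2}{\Delta_i}\Big)+\sigma\Big(\frac{\sigma\varepsilon}{\Delta_{\min}}\Big)^{1+2/q}\right).$$

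**Discussion of the upper bound.**

1. *Optimality.* Part (a) matches Theorem 1(a), except for $\sqrt{\log k}$ in the first term. Part (b) matches Theorem 1(b) up to a constant as $n\to\infty$.
2. *The gap threshold.* For $q=2$ and $\varepsilon\le1/2$, the threshold $\sigma\varepsilon$ improves to order $\sigma\varepsilon\gamma^{2/3}$, and no further.
3. *Large corruption.* At $\gamma=0$, the regret is logarithmic for all gaps and all $\varepsilon<1$. In particular, uniformly good policies exist.

**Remark 2 (A known outlier law).** Suppose the shared law $H$ is known. After subtracting its contribution, $z_i$ has expectation $t^{-1}\rho_i(\cos t\mu_i,\sin t\mu_i)$ with $1-t^2/2\le\rho_i\le1$. By Hoeffding's inequality, the signed angle between two such points, divided by $t$, satisfies Theorem 3 with $N_0$ in place of $N$. The proof of Theorem 4 then gives regret $C\sqrt{kn\log k}/\alpha$. The term $y_n$ is therefore the cost of not knowing $H$.

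## 6 CalibElim: A faster rate from a bad arm

Lemma 5 shows that a better centre makes comparisons cheaper. Two distant arms provide one. A periodic score can be odd about both of their centres while having slope one near the first and slope zero near the second.

**Lemma 7 (Calibration).** *Suppose $H_i=H_j$ and $\mu_i-\mu_j\ge60$. For $0<h\le1$, there is a procedure that estimates $\mu_i$ within $h$ with probability at least $1-p$. It always uses at most $CN_0(h)\log(1/p)$ pulls of the two arms.*

**CalibElim: The algorithm.** Put
$$\delta_*=\sqrt{\frac{k\log k}n}+n^{-\frac{q+1}{2q+3}},\qquad h_\ell=(\delta_\ell/8)^{\frac{q+2}{2q+2}} .$$
If $\delta_*>1$, play arbitrarily. Otherwise run Algorithm 1 with three changes.

1. Use $p_\ell=\frac12(\delta_*/\delta_\ell)^2$ and $p_0=p_1$. As soon as $\delta_\ell<\delta_*$, play one active arm until the end.
2. After phase 0, take a pair $(i,j)$ maximizing the diameter of $E_{ij}$. Call $j$ the *control arm*.
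3. In step 3, first estimate $\mu_{j_0}$ within $h_\ell$ by Lemma 7, using the control arm. Compare the anchors around this centre by Lemma 5, with $h=9h_\ell$ and $\delta=\delta_\ell$. Give each of these at most three calls failure probability $p_\ell/6$.

**Theorem 5 (Regret of CalibElim).** *With $C$ depending on $q$ and $\varepsilon$,*
$$\sup_{\nu\in\mathfrak B}R_n(\nu)\le C\sigma\left(\sqrt{kn\log k}+n^{\frac{q+2}{2q+3}}\right).$$

**Comparison of the rates.** Fix $k$ and $\varepsilon\in(0,1)$, and suppose the outlier law is shared. The exact exponent of $n$ in the minimax regret is as follows.

| Setting | Exponent | $q=2$ |
|---|---|---|
| All gaps at most $\sigma$ | $(q+2)/(2q+2)$ | $2/3$ |
| A bad arm is present | $(q+2)/(2q+3)$ | $4/7$ |
| The outlier law is known | $(q+2)/(2q+4)$ | $1/2$ |

Any environment of $\mathfrak E(0)$ enters $\mathfrak B$ when we add an arm of gap $150\sigma$ with the same outlier law. The learner needs neither the identity nor the inlier law of this arm. By (3), reaching regret $n^{4/7}$ for $q=2$ requires order $n^{4/7}$ pulls of such arms in some environment, although logarithmically many pulls show that they are suboptimal.

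## 7 Conclusion

For symmetric rewards, the gap condition of HuberUCB can be weakened according to how much the outlier laws agree. Below the original threshold, heavy tails and corruption together create a cost that is independent of the number of arms. A sufficiently bad arm reduces this cost by a polynomial factor.

Our bounds leave a factor $\sqrt{\log k}$ in the uncorrupted term. For the class $\mathfrak B$, we have not determined the dependence on $\varepsilon$ or treated $\gamma>0$. We have also not optimized the constants or the computation of the estimator used for large $\varepsilon$.

# Appendix

## A Proof of Theorems

### A.1 Proof of Theorem 1: Regret lower bounds

**Step 1. The first term of (a).** For $0\le x\le v$, the bound $\mathrm{KL}\le\chi^2$ and convexity of $u\mapsto1/u$ give
$$\mathrm{KL}(U_0,\alpha U_x+\varepsilon U_0)\le\alpha^2\int\frac{(U_x-U_0)^2}{\alpha U_x+\varepsilon U_0}\le\alpha^2\big(e^{x^2/v^2}-1\big)\le\frac{2\alpha^2x^2}{v^2}. \tag{6}$$
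Here laws are identified with their densities.

Let all inlier and outlier laws of $\nu$ equal $U_0$, and choose $i$ with $\mathbb E_\nu T_i(n)\le n/k$. Form $\nu'$ by replacing $P_i$ with $U_\Delta$, where $\Delta=\frac v4\min\{1,\sqrt{k/(\alpha^2n)}\}$. Then $I(\nu,\nu')\le1/8$. Lemma 1 gives $\mathbb E_{\nu'}T_i(n)\le3n/4$, so $R_n(\nu')\ge n\Delta/4$.

This proves (a) when $\varepsilon=0$. In Steps 2–4, assume $\varepsilon>0$.

**Step 2. The mirror pair.** Let $\nu$ have inlier laws $(P_1,P_2,\dots,P_2)$ and shared outlier law $H$, as in Lemma 2. Let $\nu'$ be the primed version. With $Z=T_1(n)/n$,
$$R_n(\nu)+R_n(\nu')\ge n\Delta\,(1-\mathbb E_\nu Z+\mathbb E_{\nu'}Z).$$
Lemma 1 therefore gives
$$I(\nu,\nu')\le\tfrac12\quad\Longrightarrow\quad\max\{R_n(\nu),R_n(\nu')\}\ge n\Delta/4. \tag{7}$$
For $\Delta\le v\varepsilon/8$, take $M=\lfloor v\varepsilon/(4\Delta)\rfloor$. Then $M\ge2$ and $M\ge v\varepsilon/(8\Delta)$, so
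$$Q_1=Q_1',\qquad \mathrm{KL}(Q_2,Q_2')\le\frac{C\alpha^2\Delta^{2+2/q}}{\varepsilon^{1+2/q}},\qquad\frac\Delta w\le\frac{C\Delta^{1+1/q}}{\varepsilon^{1/q}}. \tag{8}$$

**Step 3. The second term of (a).** If $y_n>\varepsilon$, then $y_n^2=\varepsilon(\varepsilon/y_n)^{2/q}/(\alpha^2n)\le1/(\alpha^2n)$, and Step 1 suffices. Otherwise take $\Delta=cy_n$ with $c$ small. By (8), $I(\nu,\nu')\le1/2$, and (7) applies.

**Step 4. The third term of (a).** Suppose $\gamma>0$ and take $\Delta=c\min(1,\varphi)$. For small $c$, (1) and (8) give $\Delta\le v\varepsilon/8$ and $\Delta/w\le b/2$. Give arms $2,\dots,k$ the outlier laws of Lemma 2(4). Both environments lie in $\mathfrak E(\gamma)$ and $I(\nu,\nu')=0$, so (7) applies.

The largest of the three lower bounds proves (a).

**Step 5. Part (b).** Suppose arm 1 is the only optimal arm of $\nu\in\mathfrak E(0)$ and is suboptimal in $\nu'\in\mathfrak E(0)$. For a uniformly good policy, $\mathbb E_\nu Z\to1$ and $\mathbb E_{\nu'}Z=o(n^{x-1})$ for every $x>0$. Lemma 1 gives $\liminf I(\nu,\nu')/\log n\ge1$.

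Apply this first to inliers $(U_\Delta,U_0,\dots,U_0)$ with outlier law $U_0$, changing one suboptimal arm at a time to $U_{2\Delta}$. By (6),
$$\liminf R_n(\nu)/\log n\ge c(k-1)/(\alpha^2\Delta).$$
If $\Delta>v\varepsilon/8$, this already dominates the second term in (b), up to a constant. Otherwise, the mirror pair and (8) give
$$\liminf R_n(\nu)/\log n\ge c\,\alpha^{-2}(\varepsilon/\Delta)^{1+2/q}.$$
Choose the environment with the larger bound. ∎

### A.2 Proof of Theorem 2: Lower bound with a bad arm

Use the mirror pair on arms $1,\dots,k-1$, with
$$a=\frac{c_1}{\sqrt T},\qquad M=\Big\lceil2(n/T)^{\frac q{2q+2}}\Big\rceil,\qquad\Delta=\frac aM,$$
where $c_1\le v\varepsilon/4$. Give arm $k$ the inlier law $\delta_{-150}$ in both environments, with outlier law $H$ or $H'$ respectively. Both environments belong to $\mathfrak B$. By Lemma 2(1–3),
$$I(\nu,\nu')\le\frac C\varepsilon\Big(\frac{na^2}{M^{2+2/q}}+Ta^2\Big)\le\frac{2Cc_1^2}\varepsilon .$$
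This is at most $1/2$ for small $c_1$. Implication (7) remains valid because arm $k$ has gap at least $\Delta$. Since $M\le3(n/T)^{q/(2q+2)}$, it yields (3).

Now take any policy and put $T=n^{(q+2)/(2q+3)}$. If the hypothesis of (3) fails, some environment has regret at least $100T$. If it holds, (3) gives regret at least $cT$. Finally, Step 1 of A.1, applied to arms $1,\dots,k-1$ with arm $k$ unchanged between the two environments, gives the term $c\sqrt{kn}$. ∎

### A.3 Proof of Theorem 3: Estimating one gap

Write $\theta=\mu_i-\mu_j$.

**Step 1. A consequence of (5).** We claim that
$$b\big(1+(\varepsilon/\delta)^{1/q}\big)\le3\delta/C_0 . \tag{9}$$
This is trivial if $\varepsilon=0$. Otherwise, $C_0\ge8$ gives $\varphi\le1$, so (1) yields $b=\varphi(\varphi/\varepsilon)^{1/q}\le2\varphi$. Also $b(\varepsilon/\delta)^{1/q}=\delta(\varphi/\delta)^{1+1/q}\le\delta/C_0$. Adding proves (9).

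**Step 2. The case $\varepsilon\le1/12$.** Put $\eta=\delta/96\le1/12$. By DKW, $C\delta^{-2}\log(1/p)$ pulls give $\|\widehat F_i-F_{P_i}\|_\infty\le\varepsilon+\eta$ with probability at least $1-p/2$. Then, for all $m$,
$$|(\widehat Q_i-P_i)\psi_4(\cdot-m)|\le8(\varepsilon+\eta).$$
Let $u=11(\varepsilon+\eta)\le2$. By Lemma 3, $P_i\psi_4(\cdot-m)$ is at least $3u/4$ at $m=\mu_i-u$, and at most $-3u/4$ at $m=\mu_i+u$. Since $3u/4>8(\varepsilon+\eta)$, every zero of the nonincreasing function $m\mapsto\widehat Q_i\psi_4(\cdot-m)$ lies within $u$ of $\mu_i$.

The smallest zero is therefore within $h=11\varepsilon+2\delta\le20$ of both means. Apply Lemma 5 around it, with fresh observations and failure probability $p/2$. Here $L\le C(1+(\varepsilon/\delta)^{1/q})$, so (9) gives $bL\le\delta/400$ for large $C_0$. The total number of pulls is at most $CN(\delta)\log(1/p)$.

**Step 3. Scores for the case $\varepsilon>1/12$.** Let $J=\lceil(256/\delta)^{1/q}\rceil$. For $m,m'\in\mathbb R$, put $g=\max(|m-m'|,64)$ and
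$$K=\bigcup_{l=-J}^{J}[m+lg-32,\ m+lg+32],\qquad f_{m,m'}(x)=\int_m^x\mathbf 1_K .$$
We claim that
$$|P_if_{m,m'}-P_jf_{m,m'}-\theta|\le\delta/100\qquad\text{if }m=\mu_i\text{ or }m'=\mu_i. \tag{10}$$

The function $f=f_{m,m'}$ is odd about $m$. If $m=\mu_i$, Lemma 3 with $R=32$ bounds the error by $\delta/256$.

If $m'=\mu_i$, the same bound holds for $\tilde f(x)=f(x-m'+m)$. Its derivative is the indicator of $\widetilde K=K+m'-m$. The symmetric difference of $K$ and $\widetilde K$ has measure at most $128$ and lies at distance at least $64J-32\ge32J$ from $m'$. Indeed:

- If $|m-m'|\ge64$, it consists, up to endpoints, of two intervals of length $64$, centred at distances $Jg$ and $(J+1)g$ from $m'$.
- If $|m-m'|<64$, both sets are intervals of half-length $64J+32$, centred at $m$ and $m'$.

Thus $f-\tilde f$ is constant within $32J$ of $\mu_i$, and differs from that constant by at most $128$ elsewhere. Since $|\theta|\le8$, Markov's inequality gives
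$$|(P_i-P_j)(f-\tilde f)|\le256\,(24J)^{-q}\le J^{-q}\le\delta/256 .$$
This proves (10).

**Step 4. Aggregation.** Define
$$\widehat\theta=\sup_m\inf_{m'}\widehat\Lambda_{ij}(f_{m,m'}).$$
This is a Lipschitz, hence measurable, function of the observations.

We have $\|f_{m,m'}'\|_1=64(2J+1)$. Since $\varepsilon>1/12$, we also have $J\le C(\varepsilon/\delta)^{1/q}$ and $J^2N_0(\delta)\le CN(\delta)$. By DKW, (4) and (9), $CN(\delta)\log(1/p)$ pulls ensure, with probability at least $1-p$, that
$$\big|\widehat\Lambda_{ij}(f_{m,m'})-(P_i-P_j)f_{m,m'}\big|\le\delta/100\quad\text{for all }m,m'.$$
On this event, (10) gives
$$\theta-\frac\delta{50}\le\inf_{m'}\widehat\Lambda_{ij}(f_{\mu_i,m'})\le\widehat\theta\le\sup_m\widehat\Lambda_{ij}(f_{m,\mu_i})\le\theta+\frac\delta{50}.\qquad∎$$

### A.4 Proof of Theorem 4: Regret of AnchorElim

If $C_0\varphi>1$, part (a) follows from $R_n\le n$ and part (b) is vacuous. Assume $C_0\varphi\le1$. Since $N_0\ge1/64$ on $(0,8]$, rounding sample sizes changes only constants.

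**Step 1. An invariant.** Let $\mathcal I_\ell$ be the event that, at the start of phase $\ell$, the set $A$ contains an optimal arm and only arms of gap at most $\delta_\ell$.

By (9), $b\le1/16$ for large $C_0$. DKW and (4) then show that the hypothesis of Lemma 4 holds for all pairs in phase 0 with probability at least $1-p_0$. In that case optimal arms survive and arms of gap at least $8$ do not, so $\mathcal I_1$ holds.

Suppose $\mathcal I_\ell$ holds and $\delta=\delta_\ell\ge C_0\varphi$. With conditional probability at least $1-p_\ell$, Lemma 6 and the at most two calls to Theorem 3 all succeed.

By Cramer's rule, $|\lambda_{ij}|$ is the volume of the simplex obtained by replacing $z_j$ with $z_i$, divided by the maximal volume. Hence $|\lambda_{ij}|\le1$; this is also true when there is a single anchor. Since $\mathcal A$ is affine,
$$\widetilde\theta_i-(\mu_i-\mu_{j_0})=\sum_{j\in B}\lambda_{ij}\big(\widehat\theta_j-\mu_j+\mu_{j_0}\big)+\sum_{j\in B}\lambda_{ij}\big(\mu_j-\mathcal A(z_j)\big)+\mathcal A(z_i)-\mu_i .$$
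The right side is at most $(2+3+1)\delta/50<\delta/8$ in absolute value. Thus the active optimal arms survive, and all survivors have gap at most $\delta/2$. This is $\mathcal I_{\ell+1}$.

**Step 2. Regret decomposition.** Let $\mathcal L=\{\ell\ge1:\delta_\ell\ge\max(C_0\varphi,\Delta_{\min})\}$. Let $R^{(0)}$ be the regret of phase 0, and let $R^{(\ell)}$ be the largest possible regret of phase $\ell$ on $\mathcal I_\ell$.

The active set only shrinks. So if the invariant is first lost during phase $\ell\ge1$, all later pulls cost at most $\delta_\ell$ each. If it survives all phases in $\mathcal L$, all later pulls have gap less than $\max(C_0\varphi,\Delta_{\min})$. Therefore
$$R_n\le R^{(0)}+np_0\Delta_{\max}+\sum_{\ell\in\mathcal L}\big(R^{(\ell)}+np_\ell\delta_\ell\big)+C_0\varphi n\,\mathbf 1\{\Delta_{\min}<C_0\varphi\}. \tag{11}$$

**Step 3. Part (b).** The last term of (11) vanishes. We have $\log(k/p_\ell)\le C\log(kn)$ and $np_\ell\le N(\delta_\ell)$. The first two terms are at most $C\alpha^{-2}\log(kn)\sum_i\Delta_i$.

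On $\mathcal I_\ell$, arm $i$ is pulled only if $\Delta_i\le\delta_\ell$. Its pulls in step 1 therefore cost in total at most
$$C\log(kn)\,\Delta_i\sum_{\ell:\delta_\ell\ge\Delta_i}N_0(\delta_\ell)\le\frac{C\log(kn)}{\alpha^2\Delta_i}.$$
The anchor comparisons and the failure terms cost at most
$$C\log(kn)\sum_{\ell\in\mathcal L}\delta_\ell N(\delta_\ell)\le C\log(kn)\,\Delta_{\min}N(\Delta_{\min}),$$
because $\delta N(\delta)$ at least doubles when $\delta$ is halved. Summing proves (b).

**Step 4. Part (a).** Put $S(\delta)=k\log k\,N_0(\delta)+N(\delta)$, and evaluate $S,N,N_0$ at $\delta_\ell$. Using $S/N\le k^2$ and $N\log(S/N)\le S$, the length of phase $\ell$ is at most
$$CkN_0\log(k/p_\ell)+CN\log(1/p_\ell)\le CS\big(1+\log_+(n/S)\big).$$
At most $n$ of these pulls are played, and $np_\ell\le\min(n,S)$. Hence
$$R^{(\ell)}+np_\ell\delta_\ell\le Cn\delta_\ell\min\big\{1,(S(\delta_\ell)/n)^{3/4}\big\}.$$
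As $\Delta_{\max}\le1$, the first two terms of (11) obey the same bound with $\ell=1$.

Let $\bar\delta$ solve $S(\bar\delta)=n$. Since $\delta^2S(\delta)$ is nonincreasing, $S(\delta)/n\le(\bar\delta/\delta)^2$ for $\delta\ge\bar\delta$. Thus
$$R_n\le Cn\sum_{\ell\ge1}\delta_\ell\min\big\{1,(\bar\delta/\delta_\ell)^{3/2}\big\}+C_0\varphi n\le Cn(\bar\delta+\varphi).$$
Finally, $\bar\delta\le C\big(\sqrt{k\log k/(\alpha^2n)}+y_n\big)$ and $R_n\le n$. ∎

### A.5 Proof of Theorem 5: Regret of CalibElim

Constants may now depend on $\varepsilon$. We must show $R_n\le Cn\delta_*$. This is immediate if $\delta_*>1$, so assume $\delta_*\le1$. Note that $b=\varphi=0$.

**Step 1. The invariant.** Suppose the hypothesis of Lemma 4 holds for all pairs in phase 0. Some $E_{ij}$ has diameter at least $92$, so the control arm has gap at least $92$. Its mean is at least $84$ below that of every active arm, and Lemma 7 applies.

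On $\mathcal I_\ell$, a successful calibration gives a centre within $h_\ell+\delta_\ell\le9h_\ell\le9$ of every active mean. Lemma 5 then applies. As in Step 1 of A.4, $\mathcal I_{\ell+1}$ follows with conditional probability at least $1-p_\ell$.

**Step 2. The cost of a phase.** Write $\delta=\delta_\ell\ge\delta_*$ and $\xi=(q+2)/(q+1)$.

- Calibration always uses at most $Ch_\ell^{-2}\log(1/p_\ell)\le C\delta^{-\xi}\log(1/p_\ell)$ pulls, each of gap at most $200$.
- On $\mathcal I_\ell$, the anchor comparisons cost at most $C\delta^{-1}(h_\ell/\delta)^{2/q}\log(1/p_\ell)\le C\delta^{-\xi}\log(1/p_\ell)$.
- On $\mathcal I_\ell$, step 1 costs at most $Ck\log k\;\delta^{-1}\log(1/p_\ell)$.
- A first failure in this phase adds at most $np_\ell\delta$ in expectation, apart from later calibrations, which are counted in the first item.

Since $k\log k\le n\delta_*^2$ and $\delta_*^{-\xi}\le n\delta_*$, these terms total at most
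$$Cn\delta_*\,\frac{\delta_*}\delta\Big(1+\log\frac\delta{\delta_*}\Big).$$
Their sum over the phases is at most $Cn\delta_*$. Phase 0 and its failure obey the same bound with $\delta=8$. If no phase fails, the final arm has gap less than $\delta_*$. ∎

## B Proof of Technical Lemmas

### B.1 Proof of Lemma 2: KL for the mirror pair

**Moments.** In each mixture, every component mean is within $a$ of the overall mean. The average $q$-th power of the component standard deviations is at most $v^q+w^q/M=2v^q$. A standard Gaussian has $L^q$ norm at most $\sqrt q$. By Minkowski's inequality, the centred $L^q$ norm of the mixture is at most $a+2^{1/q}v\sqrt q\le\frac18+\frac1{\sqrt2}<1$.

**Gaussian estimates.** For $|x|\le u$,
$$\mathrm{TV}\big(\mathcal N(x,u^2),\mathcal N(-x,u^2)\big)\le\frac{|x|}u,\qquad
\int\frac{\big(\mathcal N(x,u^2)-\mathcal N(-x,u^2)\big)^2}{\mathcal N(0,u^2)}=4\sinh\frac{x^2}{u^2}\le\frac{5x^2}{u^2}. \tag{12}$$

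**The outlier laws.** Put $d=P_1-P_1'$ and $e=(W_a-W_{-a})/M$. By (2), $P_2-P_2'=d-e$. The signed measure $d$ is an average of differences as in (12), with $|x|\le2a$ and $u\in\{v,w\}$. Hence its positive and negative parts $d_\pm$ have a common mass $\tau\le2a/v\le\varepsilon/2$.

Let $G=(U_0+W_0)/2$ and define probability laws by
$$\varepsilon H=\alpha d_-+(\varepsilon-\alpha\tau)G,\qquad\varepsilon H'=\alpha d_++(\varepsilon-\alpha\tau)G .$$
Then $\varepsilon(H-H')=-\alpha d$, which proves part 1. Also $\varepsilon H'$ dominates both $\varepsilon U_0/4$ and $\varepsilon W_0/4$.

**Parts 2 and 3.** The laws in part 2 differ by $-\alpha e$. Using $\mathrm{KL}\le\chi^2$ and (12), their divergence is at most
$$\frac{4\alpha^2}\varepsilon\int\frac{e^2}{W_0}\le\frac{20\alpha^2a^2}{\varepsilon M^2w^2}=\frac{20\alpha^2\Delta^2}{\varepsilon w^2}.$$
The laws in part 3 differ by $-\alpha d$. Apply convexity of the square, then (12) to each component of $d$. The divergence is at most $(4\alpha^2/\varepsilon)\cdot5(2a/v)^2$, as claimed.

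**Part 4.** By (12), $e_+$ and $e_-$ have a common mass $\tau'\le\Delta/w$. The hypothesis gives $\alpha\tau'\le\varepsilon\gamma/2\le\varepsilon-\alpha\tau$. Thus
$$\varepsilon H_2=\varepsilon H+\alpha(e_+-\tau'G),\qquad\varepsilon H_2'=\varepsilon H'+\alpha(e_--\tau'G)$$
define probability laws. They are within $\alpha\tau'/\varepsilon\le\gamma$ of $H$ and $H'$ respectively. The change adds $\alpha e$ to the difference of the observed laws, which makes it zero. ∎

### B.2 Proof of Lemma 3: Bias of an odd score

Write $X=\mu+Y$ with $Y$ symmetric. Then $\mathbb Ef(m+Y)=0$, so
$$Pf-\kappa(\mu-m)=\mathbb E\int_m^\mu\big(f'(u+Y)-\kappa\big)\,du .$$
The integral vanishes when $|Y|\le R/2$. It is always at most $\|f'-\kappa\|_\infty|\mu-m|$ in absolute value. Finally, $\mathbb P(|Y|>R/2)\le(2/R)^q$. ∎

### B.3 Proof of Lemma 4: Coarse comparison

On $[\mu_j+4,\mu_i-4]$, Chebyshev's inequality gives $D_{ij}\ge7/8$, so $\widehat D_{ij}\ge3/4$.

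By symmetry, $F_{P_j}(x)\le1/2$ for $x<\mu_j$, and $F_{P_i}(x)\ge1/2$ for $x\ge\mu_i$. In either case $D_{ij}(x)\le1/2$, so $\widehat D_{ij}(x)\le5/8<2/3$. ∎

### B.4 Proof of Lemma 5: Comparison around a given centre

Let $f=\psi_L(\cdot-m)$. Since $h\le L/2$, Lemma 3 gives
$$|P_if-P_jf-(\mu_i-\mu_j)|\le2h(2/L)^q\le\delta/200 .$$
The outlier laws change the expectation of $\widehat\Lambda_{ij}(f)$ by at most $2Lb\le\delta/200$.

For either arm, $|f|\le L$ and $Qf^2\le1+h^2+\varepsilon L^2$. By Bernstein's inequality, both empirical means are within $\alpha\delta/200$ of their expectations, with probability at least $1-p$, once
$$s\ge C\Big(\frac{1+\varepsilon L^2}{\alpha^2\delta^2}+\frac L{\alpha\delta}\Big)\log\frac1p .$$
Since $L\le C/\delta$ and $L^2\le C(1+(h/\delta)^{2/q})$, the stated sample size suffices. The errors total at most $\delta/200+\delta/200+\delta/100=\delta/50$. ∎

### B.5 Proof of Lemma 6: The planar representation

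Define the linear form $\lambda(z)=\langle z,(-\sin t\mu^*,\cos t\mu^*)\rangle$. Then $\lambda(z_i)$ is the empirical mean of $\sin(t(X-\mu^*))/(\alpha t)$. By symmetry,
$$\mathbb E\lambda(z_i)=-\rho_i\frac{\sin t\Delta_i}t+o_i,$$
where
$$\rho_i=\int\cos t(x-\mu_i)\,dP_i(x)\in\Big[1-\frac{t^2}2,1\Big],\qquad o_i=\frac\varepsilon{\alpha t}\int\sin t(x-\mu^*)\,dH_i(x).$$
Take $\mathcal A(z)=\mu^*+\lambda(z)-o_1$. The error $\mathcal A(z_i)-\mu_i$ has three parts.

- Since $\Delta_i\le\delta\le8$, we have $|\rho_i\sin(t\Delta_i)/t-\Delta_i|\le\delta t^2\big(\frac12+\frac{64}6\big)\le\delta/500$.
- By (9), $|o_i-o_1|\le2b/t\le\delta/200$ for large $C_0$.
- By Hoeffding's inequality and a union bound, $|\lambda(z_i)-\mathbb E\lambda(z_i)|\le\delta/100$ for all $i\in A$, with probability at least $1-p/2$.

The sum is less than $\delta/50$. ∎

### B.6 Proof of Lemma 7: Calibration

**Step 1. Initialization.** Since $H_i=H_j$, (4) holds for this pair with $b=0$. Take $C\alpha^{-2}\log(1/p)$ pulls of each arm. By Lemma 4, with probability at least $1-p/2$, the points $m_i=\sup E_{ij}$ and $m_j=\inf E_{ij}$ are within $4$ of $\mu_i$ and $\mu_j$ respectively.

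**Step 2. Halving the errors.** Suppose both errors are at most $u\le4$. Then $g=m_i-m_j\ge52$. Let
$$\zeta(x)=\operatorname{sign}(x)\,\big(16-\big||x|-16\big|\big)_+ .$$
This function equals $x$ on $[-16,16]$ and vanishes outside $[-32,32]$. Define
$$f(x)=\sum_{l\in\mathbb Z}\zeta(x-m_i-2lg).$$
The summands have disjoint supports, so $|f|\le16$ and $|f'|\le1$. The function $f$ is odd about $m_i$ and $2g$-periodic, hence also odd about $m_j=m_i-g$. It has slope $1$ within $16$ of $m_i$ and vanishes within $16$ of $m_j$. Lemma 3 with $R=16$ gives
$$|P_if-(\mu_i-m_i)|\le u/32,\qquad|P_jf|\le u/64 .$$
The outliers cancel exactly, so $\mathbb E\widehat\Lambda_{ij}(f)=P_if-P_jf$ for fresh observations. By Hoeffding's inequality, $CN_0(u)\log(1/p')$ fresh pulls bring the sampling error below $u/4$ with probability at least $1-p'/2$. Then $m_i+\widehat\Lambda_{ij}(f)$ is within $u/2$ of $\mu_i$.

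Update $m_j$ in the same way, exchanging the roles of the two arms. Both errors are now at most $u/2$, with probability at least $1-p'$.

**Step 3. Iteration.** Apply Step 2 for $u=4,2,1,\dots$ as long as $u>h$, with $p'=ph/(4u)$. These failure probabilities sum to at most $p/2$. The total number of pulls is at most
$$C\sum_{u>h}N_0(u)\log\frac{4u}{ph}\le CN_0(h)\log\frac1p .$$
If $E_{ij}$ is empty, or if $g<52$ at some stage, stop and return $0$. This happens only after a failure, and it ensures that the bound on the number of pulls holds on every outcome. ∎
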